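\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CR}{\overline{\mathbb{R}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\start}{\mathbf{st}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Bounds for Max-Strategy Iteration\\ in Succinctly Represented Control Flow Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the cost of computing the least inductive invariant in a template linear constraint domain, when transitions are linear real arithmetic formulas that may have exponentially many paths. Gawlitza and Monniaux compute this invariant by max-strategy iteration and obtain paths on demand from an SMT solver. With a fixed number $M$ of unknown bounds, and at most $K$ paths entering each program point, their algorithm takes $O(K^M)$ improvement steps. Their exponential example takes about $K$.

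We show that the larger figure is the true worst case. We construct loops with one program variable on which every run, whatever improvements it chooses, evaluates every combination of paths. For fixed $M$, any algorithm that sees the transitions only through solver calls must submit $\Omega(K^M)$ copies of them in the worst case. In terms of the number $n$ of symbols in the input, the worst-case number of improvement steps is $2^{\Theta(n^2)}$. These results are unconditional.

For arbitrary algorithms we obtain conditional bounds. If $M$ is fixed and all inequalities are non-strict, we compute the invariant in time $K^M\poly(n)$, whereas time $K^{M-\varepsilon}\poly(n)$ would refute the Strong Exponential Time Hypothesis. Time $2^{o(n^2)}$ would yield a deterministic simulation of nondeterministic quadratic time in time $2^{o(n^2)}$.
\end{abstract}

\section{Introduction}

A static analyzer proves that a program is safe by finding an inductive invariant that excludes the bad states. In a \emph{template linear constraint domain}~\cite{SSM05}, the invariant at each program point has the form $Tx\le d$. The matrix $T$ is given, and the bounds $d$ are unknown. There is always a least such invariant, and it proves every safety property that the domain can prove. This article is about the cost of finding it.

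\subsection{Paths on demand}

The max-strategy iteration of Gawlitza and Seidl~\cite{GS07,GS11} computes the least invariant without widening. A \emph{strategy} names, for each unknown bound, one program path that is held responsible for it. The algorithm evaluates the current strategy by linear programming. If the result is not inductive, it switches to paths that violate it and starts again.

Precision improves if one abstracts only at a few cut points and keeps the paths between them apart. A sequence of $k$ tests then has $2^k$ paths. Gawlitza and Monniaux~\cite{GM12} avoid listing them. They keep the code between two cut points as a formula, and ask an SMT solver for a violating path when one is needed. Their algorithm runs in polynomial space, and they prove that abstract reachability is $\Pi^p_2$-complete.

\subsection{Counting paths and counting strategies}

The completeness result explains why exponential time is to be expected, but it does not say which exponential. Let $M$ be the number of unknown bounds, and let at most $K$ paths enter any program point. The expanded equation system has at most $MK$ operands. It has about $K^M$ strategies, and the termination proof counts these.

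The exponential example in~\cite[\S7.2]{GM12} has $M=1$, where the two counts agree. It shows that the algorithm may have to visit every path. This leaves open whether the number of steps is always polynomial in the size of the expanded system, perhaps after a good choice of improvements, such as the locally optimal ones suggested in~\cite[\S6.5]{GM12}. In terms of the input size $n$, the example takes $2^{\Omega(n)}$ steps, while the upper bound is $2^{O(n^2)}$.

\subsection{Contributions}

We close both gaps. Our main construction is a loop with one program variable $x$, the single template constraint $x\le d$, and $m$ cut points. Consecutive cut points are linked by a formula with $k$ disjunctions. Thus $M=m$ and $K=2^k+1$. We prove the following.
\begin{enumerate}
\item Every run of max-strategy iteration evaluates each of the $2^{km}$ combinations of paths, for every way of choosing improvements (Theorem~\ref{t:all}).
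\item Suppose that a method approaches the invariant from below, stores at most $S$ paths of a statement at a time, and solves the stored subprogram exactly at no cost. It must still fetch paths $(2^k-S)\,2^{k(m-1)}$ times (Theorem~\ref{t:store}).
\item Every algorithm that accesses statements only through solver calls must submit $\Omega(2^{km})$ copies of them, on this loop or on a variant with one more inequality. This holds even if it is randomized (Theorem~\ref{t:box}).
\item For fixed $M$, an algorithm with running time $K^{M-\varepsilon}\poly(n)$ would solve circuit satisfiability exponentially faster than exhaustive search (Theorem~\ref{t:seth}). For statements with non-strict inequalities we give an algorithm with running time $K^M\poly(n)$ (Theorem~\ref{t:upper}). This saves a factor $K$ over the bound for strategy iteration with a search through all paths at each step.
\end{enumerate}
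A second construction has a single cut point and lets many template rows share the same disjunctions. It shows that the worst-case number of improvement steps is $2^{\Theta(n^2)}$, again for every choice of improvements (Theorem~\ref{t:square}). It also shows that no algorithm runs in time $2^{o(n^2)}$, unless $\mathsf{NTIME}(n^2)\subseteq\mathsf{DTIME}(2^{o(n^2)})$ (Theorem~\ref{t:ntime}).

\subsection{Other related work}

Later work extends max-strategy iteration to Boolean control variables~\cite{MS14}, makes it local~\cite{KMW16}, and studies other ways of evaluating a strategy~\cite{MS26}. Our step counts do not depend on how the value of a strategy is computed.

Exponential lower bounds for strategy iteration are known for parity games~\cite{Fri09} and Markov decision processes~\cite{Fea10}. For processes with $M$ states and $K$ actions, Ashutosh et al.~\cite{Ash20} obtain $\Omega(K^{M/2})$ steps. These results concern particular improvement rules, whereas ours hold for all rules. Feldman et al.~\cite{FISS20} prove lower bounds on solver queries for the inference of propositional invariants. Theorem~\ref{t:box} is in the same spirit.

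Several of our tools are borrowed. The polytope in Section~\ref{s:family} is a degenerate Klee--Minty cube~\cite{KM72}. Such cubes have planar projections with exponentially many vertices~\cite{GHOT13}. Weighted sums of iterated tent maps, and their linear relaxations, are used to approximate squares in~\cite{Yar17,BHH22}. Splitting the inputs of a satisfiability instance into blocks is standard~\cite{PW10}, and so is the description of gates by linear inequalities. Section~\ref{s:size} adapts Smale's way of embedding arbitrary dynamics into a monotone system~\cite{Sma76}, and uses the usual encoding of stacks by real numbers~\cite{KCG94,SS95}.

\section{Basics}

\subsection{Notations}

We write $\CR=\R\cup\{-\infty,\infty\}$ and order vectors component-wise. The vector of ones is $\one$. For a monotone map $F$ on $\CR^M$, a vector $d$ is a \emph{solution} if $F(d)=d$, and a \emph{post-solution} if $F(d)\le d$. We use the Knaster--Tarski theorem in the following form. If $\rho\le F(\rho)$, then there is a least solution above $\rho$, and it lies below every post-solution above $\rho$.

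\subsection{Programs and abstract semantics}

We use the framework of~\cite{GM12}. A \emph{program} is a finite graph with a start point $\start$, whose edges carry statements. A \emph{statement} is built with $\wedge$ and $\vee$ from linear constraints with rational coefficients. It relates the old values $x$ of the program variables to the new values $x'$. Its other variables are existentially quantified. In this article all inequalities in statements are non-strict. The \emph{paths} of a statement are the conjunctions in the disjunctive normal form obtained by distributivity.

Given a template matrix $T$, there is one unknown $d_{v,i}\in\CR$ for each point $v\ne\start$ and each row $T_i$. The bounds at $\start$ are $\infty$, and we treat them as constants. Each path $p$ of an edge from $u$ to $v$ gives the unknown $d_{v,i}$ a monotone \emph{operand}
\[
  d\;\longmapsto\;\sup\{T_ix' \mid Tx\le d_u \text{ and } p \text{ holds}\},
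  \qquad \sup\emptyset=-\infty .
\]
Each unknown is equated with the maximum of its operands. The post-solutions of this system are the inductive invariants. Its least solution $\mu$ is the \emph{abstract semantics}.

Throughout, $M$ is the number of unknowns and $K$ is the largest number of operands of an unknown. The \emph{size} $n$ is the number of symbols in the program and in the linear expressions $T_ix$. Numbers are written in binary. As in~\cite[\S7.2]{GM12}, a variable name counts as one symbol.

\subsection{Max-strategy iteration}

A \emph{strategy} $\sigma$ selects, for each unknown $j$, a function $\sigma_j$ that is one of its operands or the constant $-\infty$. A \emph{run} starts with the strategy $\sigma^0$ and the vector $\rho^0$ that are $-\infty$ everywhere. While $\rho^{a-1}$ does not solve the full system, it performs an \emph{improvement step}:
\begin{enumerate}
\item It chooses $\sigma^a\ne\sigma^{a-1}$. A selection may be changed only to an operand with a strictly larger value at $\rho^{a-1}$.
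\item It computes the least solution $\rho^a$ of $\sigma^a$ above $\rho^{a-1}$.
\end{enumerate}

\begin{thm}[{\cite[\S\S6.3--6.4]{GM12}, \cite{GS11}}]\label{t:known}
Every run is strictly increasing and ends with $\mu$. In step $a$, let $J$ be the set of unknowns at which $\sigma^a(\rho^{a-1})$ is finite. Outside $J$, the vectors $\rho^a$ and $\sigma^a(\rho^{a-1})$ agree. For $j\in J$, the value $\rho^a_j>-\infty$ is the supremum of $d_j$ over all $d$ that are real on $J$, agree with $\rho^a$ outside $J$, and satisfy $d_i\le\sigma^a_i(d)$ for all $i\in J$.
\end{thm}

Hence $\rho^a$ is determined by $\sigma^a$ and by the set of unknowns at which $\sigma^a(\rho^{a-1})$ is $\infty$. This set only grows, so a run has at most $(M+1)(K+1)^M$ steps. Statements of total size $n_v$ entering a point $v$ have at most $2^{n_v}$ paths, and $T$ has at most $n$ rows. The number of strategies, the number of steps and the running time are therefore also bounded by $2^{O(n^2)}$.

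\section{A Family of Loops}\label{s:family}

Fix $m,k\ge1$ and let $N=mk$. We split $\{1,\dots,N\}$ into $m$ consecutive \emph{blocks} of length $k$. For $c\in\{0,1\}^N$, we write $c^{(i)}\in\{0,1\}^k$ for its $i$-th block.

Our loop slowly increases a counter $t$ from $0$ to $1$. The counter determines a word $c$, and the $i$-th statement will make progress only along the path $c^{(i)}$. The difficulty is that this statement receives just one upper bound, and has no disjunctions to spare for decoding the earlier blocks. We shall arrange for linear programming to decode them.

\subsection{The tent map}

Let $\Lambda_0(t)=2t$ and $\Lambda_1(t)=2-2t$. The \emph{tent map} $\Lambda=\min(\Lambda_0,\Lambda_1)$ sends $[0,1]$ onto itself and is $2$-Lipschitz. The \emph{orbit} of $t$ is $o(t)=(t,\Lambda(t),\dots,\Lambda^N(t))$. All orbits lie in the polytope
\[
 Q=\{(y_0,\dots,y_N)\in[0,1]^{N+1}\mid r_{j,b}(y)\ge0 \text{ for } 1\le j\le N,\ b\in\{0,1\}\},
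\]
where $r_{j,b}(y)=\Lambda_b(y_{j-1})-y_j$.

The \emph{cell} of a word $c$ is $I_c=\Lambda_{c_1}^{-1}\circ\dots\circ\Lambda_{c_N}^{-1}([0,1])$. We denote its midpoint by $\tau_c$. The cells are the $2^N$ closed dyadic intervals of length $2^{-N}$, and cells whose words share a given prefix are consecutive. The map $\Lambda^N$ sends each cell affinely onto $[0,1]$.

For $t\in I_c$ we have $r_{j,c_j}(o(t))=0$ for all $j$. Moreover, $\Lambda^{j-1}$ maps $I_c$ affinely onto an interval of length $2^{j-1-N}$ on one side of $1/2$. For $t$ in the middle half of $I_c$, it follows that
\begin{equation}\label{e:margin}
  r_{j,1-c_j}(o(t))=4\,\bigl|\Lambda^{j-1}(t)-\tfrac12\bigr|\;\ge\;2^{j-N-1}\;\ge\;2^{-N}.
\end{equation}

\subsection{The programs}

Let $0<\eta\le2^{-10N}$ be rational. Unless we say otherwise, $\eta=2^{-10N}$. Define
\[
 A_i(y)=\sum_{j=1}^{ik}8^{-j}y_j,\qquad
 \ell_i(y)=y_0-8^{-i}A_i(y)\quad(0\le i<m),\qquad
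 \ell_m(y)=y_0+\eta .
\]
For $1\le i\le m$, let
\[
 s_i\;\equiv\; y\in Q\;\wedge\; x=\ell_{i-1}(y)\;\wedge\; x'=\ell_i(y)\;\wedge
 \bigwedge_{j\text{ in block }i}\bigl(r_{j,0}(y)=0\;\vee\; r_{j,1}(y)=0\bigr).
\]
The program $G_{m,k}$ has one program variable $x$ and the points $\start,0,\dots,m-1$. Its edges are $(\start,\,x'=0,\,0)$ and $(i-1,\,s_i,\,i\bmod m)$ for $1\le i\le m$. The template is $T=(1)$, so the unknowns are upper bounds $d_0,\dots,d_{m-1}$ on $x$. The size is polynomial in $m$ and $k$.

We identify the paths of $s_i$ with the words $p\in\{0,1\}^k$. The operand of the path $p$ is a function of $d_{i-1}$ alone, which we call $h_{i,p}$. Let $h_i=\max_p h_{i,p}$. Since $y$ determines $x$ and $x'$, we also call $y$ a model of $s_i$.

At point $i$, the counter value $t$ is represented by
\[
  u_i(t)=\ell_i(o(t)).
\]
In particular $u_0(t)=t$ and $u_m(t)=t+\eta$. The map $t\mapsto A_i(o(t))$ has Lipschitz constant at most $\sum_{j\ge1}4^{-j}=1/3$. So every $u_i$ is continuous and piecewise affine, with slopes in $[2/3,4/3]$, and $u_i(0)\ge0$.

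\begin{exa}[Running Example]\label{x:run}
Let $m=2$ and $k=1$. From left to right, the cells are $I_{00},I_{01},I_{11},I_{10}$. The first statement sends $t$ to $u_1(t)=t-\Lambda(t)/64$. The second maximizes $y_0+\eta$ subject to $y_0-y_1/64\le d_1$. Its path $0$ requires $y_1\le1/2$, and its path $1$ requires $y_1\ge1/2$.

Take $t=\tau_{01}=3/8$, so that $\Lambda(t)=3/4$, and let $d_1=u_1(t)$. Path $1$ can use the orbit of $t$, and returns $t+\eta$. Path $0$ must lower $y_1$ by at least $1/4$, which forces $y_0\le t-1/256$. This loss far exceeds the gain $\eta=2^{-20}$.\qed
\end{exa}

\section{Basic Observations}

\subsection{Abstract semantics of the statements}

We first show that the single number $A_i(y)$ measures how far the first $i$ blocks of $y$ are from the orbit of $y_0$. For $y\in Q$, let
\[
 \delta_j(y)=\Lambda(y_{j-1})-y_j\ge0,\qquad \Delta_i(y)=\sum_{j=1}^{ik}8^{-j}\delta_j(y).
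\]

\begin{lem}\label{l:defect}
For $y\in Q$ and $0\le i\le m$,
\[
 \tfrac23\Delta_i(y)\;\le\; A_i(o(y_0))-A_i(y)\;\le\;\tfrac43\Delta_i(y).
\]
Moreover, $|y_j-\Lambda^j(y_0)|\le8^N\Delta_i(y)$ for $j\le ik$.
\end{lem}

\begin{proof}
Let $e_j=\Lambda^j(y_0)-y_j$. Then $e_0=0$ and $|e_j-\delta_j|\le2|e_{j-1}|$. By induction,
$|e_j-\delta_j|\le\sum_{l<j}2^{j-l}\delta_l$. Therefore
\[
 \Bigl|\sum_{j=1}^{ik}8^{-j}e_j-\Delta_i\Bigr|
 \le\sum_{l=1}^{ik}8^{-l}\delta_l\sum_{a\ge1}4^{-a}=\tfrac13\Delta_i ,
\]
which is the first claim. For the second, $|e_j|\le\sum_{l\le j}2^{j-l}\delta_l\le8^j\Delta_i$.
\end{proof}

A model may leave the orbit, but only by lowering the counter. The next lemma shows that it recovers at most half of this loss.

\begin{lem}\label{l:loss}
Let $t\in[0,1]$, and let $y$ be a model of $s_i$ with $\ell_{i-1}(y)\le u_{i-1}(t)$. Let $\xi=t-y_0$. Then $\xi\ge0$,
\[
 \ell_i(y)\le u_i(t-\xi/2),\qquad\text{and}\qquad |y_j-\Lambda^j(t)|\le64^N\xi\quad\text{for } j\le ik .
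\]
\end{lem}

\begin{proof}
The disjunctions of $s_i$ force $\delta_j(y)=0$ in block $i$. Hence $\Delta_i(y)=\Delta_{i-1}(y)$, and we call this number $\Delta$. By Lemma~\ref{l:defect},
\[
 u_{i-1}(y_0)+\tfrac23\,8^{1-i}\Delta\;\le\;\ell_{i-1}(y)\;\le\; u_{i-1}(t).
\]
The bounds on the slopes of $u_{i-1}$ give $\xi\ge0$ and $8^{1-i}\Delta\le2\xi$. For $i<m$, the same lemma gives
\[
 \ell_i(y)\le u_i(y_0)+\tfrac43\,8^{-i}\Delta\le u_i(y_0)+\xi/3\le u_i(y_0+\xi/2).
\]
For $i=m$ we have $\ell_m(y)=u_m(y_0)\le u_m(y_0+\xi/2)$. Finally, for $j\le ik$,
\[
 |y_j-\Lambda^j(t)|\le8^N\Delta+2^N\xi\le(2\cdot8^{2N-1}+2^N)\,\xi\le64^N\xi .\qedhere
\]
\end{proof}

\begin{lem}\label{l:near}
Let $y$ be a model of $s_i$ with $\ell_{i-1}(y)\le u_{i-1}(\tau_c)$ and $\ell_i(y)>u_i(\tau_c-\eta)$. Then, for $1\le j\le ik$,
\[
 |y_j-\Lambda^j(\tau_c)|\le2\cdot64^N\eta,\qquad r_{j,c_j}(y)\le6\cdot64^N\eta,\qquad r_{j,1-c_j}(y)>0 .
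\]
\end{lem}

\begin{proof}
Lemma~\ref{l:loss} gives $\xi<2\eta$, and hence the first bound, also for $j=0$. So $r_{j,b}(y)$ and $r_{j,b}(o(\tau_c))$ differ by at most $6\cdot64^N\eta<2^{-N}$. Now use $r_{j,c_j}(o(\tau_c))=0$ and~\eqref{e:margin}.
\end{proof}

\begin{lem}\label{l:sem}
For all words $c$ and all $1\le i\le m$:
\begin{enumerate}
\item $h_{i,c^{(i)}}(u_{i-1}(t))=h_i(u_{i-1}(t))=u_i(t)$ for all $t\in I_c$.
\item $h_{i,p}(u_{i-1}(\tau_c))\le u_i(\tau_c-\eta)$ for all $p\ne c^{(i)}$.
\end{enumerate}
Moreover, the abstract semantics of $G_{m,k}$ satisfies $\mu_0>1$.
\end{lem}

\begin{proof}
The orbit $o(t)$ satisfies the path $c^{(i)}$, and by Lemma~\ref{l:loss} no model does better. This proves (1). A model of a path $p\ne c^{(i)}$ has $r_{j,1-c_j}(y)=0$ for some $j$ in block $i$, so (2) follows from Lemma~\ref{l:near}. The initial edge gives $\mu_0\ge0$. If $\mu_0\le1$, then applying (1) around the loop gives $\mu_0\ge\mu_0+\eta$, which is absurd.
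\end{proof}

\subsection{Barriers}

For a word $c$ and $1\le i\le m$, define the \emph{barrier} $B^{c,i}\in\R^m$ by
\[
 B^{c,i}_j=\begin{cases}u_j(\tau_c)&\text{if }0\le j<i,\\ u_j(\tau_c-\eta)&\text{if } i\le j<m.\end{cases}
\]
We abbreviate $B^{c,m}$ to $B^c$. Then $0\le B^{c,i}\le B^c$, and $B^c$ increases with $\tau_c$. Since $B^c_0=\tau_c<1$, we have $\mu\not\le B^c$. Yet only one path prevents a barrier from being an inductive invariant.

\begin{lem}\label{l:barrier}
If the path $c^{(i)}$ is removed from $s_i$, then $B^{c,i}$ is a post-solution.
\end{lem}

\begin{proof}
The initial edge yields $0\le\tau_c$. We apply Lemma~\ref{l:sem} to the other edges. For $j<i$, the statement $s_j$ yields $u_j(\tau_c)$. The remaining paths of $s_i$ yield at most $u_i(\tau_c-\eta)$. For $j>i$, the statement $s_j$ yields $u_j(\tau_c-\eta)$. In particular, $s_m$ yields at most $u_m(\tau_c-\eta)=\tau_c=B^{c,i}_0$.
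\end{proof}

\section{Max-Strategy Iteration and Related Methods}\label{s:iter}

\subsection{Choosing improvements}

\begin{thm}\label{t:all}
In every run of max-strategy iteration on $G_{m,k}$, and for every $c\in\{0,1\}^{km}$, some strategy selects the paths $c^{(1)},\dots,c^{(m)}$ of $s_1,\dots,s_m$. In particular, every run has at least $2^{km}$ improvement steps.
\end{thm}

\begin{proof}
Let $a$ be the first step with $\rho^a\not\le B^c$, and let $\rho=\rho^{a-1}\le B^c$. Suppose that, for some $i$, the strategy $\sigma^a$ does not select the path $c^{(i)}$ of $s_i$.

Assume first that $i=m$, or that $\rho_i\le u_i(\tau_c-\eta)$. Since $\rho$ solves $\sigma^{a-1}$, we have $\rho_j\le h_j(\rho_{j-1})$ for $0<j<m$. Lemma~\ref{l:sem}(1) then gives $\rho\le B^{c,i}$. By Lemma~\ref{l:barrier}, this barrier is a post-solution of $\sigma^a$. Hence $\rho^a\le B^{c,i}\le B^c$, a contradiction.

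Assume now that $i<m$ and $\rho_i>u_i(\tau_c-\eta)$. Since $\rho_{i-1}\le u_{i-1}(\tau_c)$, Lemma~\ref{l:sem}(2) shows that $\sigma^{a-1}$ selects $c^{(i)}$. Lemma~\ref{l:sem}(1) and monotonicity give $\rho_{i-1}>u_{i-1}(\tau_c-\eta)$. So $\rho_{i-1}=u_{i-1}(t)$ for some $t\in(\tau_c-\eta,\tau_c]\subseteq I_c$. By Lemma~\ref{l:sem}(1), no path is strictly better than $c^{(i)}$ at $\rho$. The selection therefore cannot change in step $a$, again a contradiction.
\end{proof}

\begin{exa}
In Example~\ref{x:run}, the barriers $B^c$ stand at the counter values $1/8$, $3/8$, $5/8$ and $7/8$. They are crossed by the strategies $00$, $01$, $11$ and $10$. Path $0$ of the second statement is thus abandoned and later selected again.\qed
\end{exa}

\subsection{Storing paths}

Since the same paths are needed repeatedly, one might keep many of them and solve the resulting subprogram by some stronger method. We model this as follows.

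An \emph{ascending computation with a store of size $S$} starts with $\rho^0=-\infty$ and $W_0=\emptyset$. In round $a$ it chooses a set $W_a$ of at most $S$ paths of $s_m$. It may then move to any vector $\rho^a$ below the least post-solution above $\rho^{a-1}$ of the program in which $s_m$ is restricted to $W_a$. All paths of the other statements are available for free. The computation must end with $\mu$. Its number of \emph{fetches} is $\sum_a|W_a\setminus W_{a-1}|$. Methods that overshoot by widening are outside this model.

We state the counting argument separately, because we need it again in Section~\ref{s:size}.

\begin{lem}\label{l:count}
Let $(B^c)_{c\in\{0,1\}^N}$ be any vectors that increase with $\tau_c$. Let $\rho^0,\rho^1,\dots$ be a finite sequence whose first member is below every $B^c$ and whose last member is below none. Let $W_a\subseteq\{0,1\}^k$ be sets of size at most $S$, such that $\rho^{a-1}\le B^c$ and $c^{(m)}\notin W_a$ imply $\rho^a\le B^c$. Then
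\[
 \sum_a|W_a\setminus W_{a-1}|\;\ge\;(2^k-S)\,2^{N-k}.
\]
\end{lem}

\begin{proof}
Let $a(c)$ be the first index with $\rho^{a(c)}\not\le B^c$. Then $c^{(m)}\in W_{a(c)}$, and $a(c)$ is non-decreasing in $\tau_c$. Group the words by their first $m-1$ blocks. There are $2^{N-k}$ groups, and the cells of each group are consecutive.

Let $a_1$ and $a_2$ be the least and greatest values of $a(c)$ in one group. The sets $W_{a_1},\dots,W_{a_2}$ cover $\{0,1\}^k$. Hence the indices in $(a_1,a_2]$ contribute at least $2^k-S$ to the sum. These intervals are disjoint for different groups.
\end{proof}

Lemma~\ref{l:barrier} with $i=m$ provides the hypothesis for ascending computations. We obtain:

\begin{thm}\label{t:store}
On $G_{m,k}$, every ascending computation with a store of size $S$ performs at least $(2^k-S)\,2^{k(m-1)}$ fetches.\qed
\end{thm}

With room for all paths, $2^k$ fetches suffice. With room for all but one, $2^{k(m-1)}$ are necessary.

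\subsection{Arbitrary algorithms built on solvers}

We now drop the restrictions on memory and on the direction of the iteration, and restrict only the access to the statements. The algorithm knows the graph, the template and the variables of each statement. A model now comprises the values of all these variables and the path taken.

A \emph{solver call of cost $r$} names $r$ statements, with repetitions allowed. It also gives an arbitrary condition on $r$-tuples of their models, and an objective function, which may be constant. The solver returns a best tuple that satisfies the condition, or reports that no tuple satisfies it. We consider calls whose optimum is attained whenever they are satisfiable. A \emph{solver-based algorithm} learns about the statements only through such calls. It must work whichever correct answers the solver gives.

For a word $c$, let $G^c_{m,k}$ be obtained from $G_{m,k}$ by conjoining to $s_m$ the single inequality
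\begin{equation}\label{e:cut}
 \sum_{j=1}^N r_{j,c_j}(y)\;\ge\;2^{-N}.
\end{equation}
This changes neither the variables nor the number of paths.

\begin{thm}\label{t:box}
Suppose that a solver-based algorithm decides whether $\mu_0>1$ for $G_{m,k}$ and for all $G^c_{m,k}$, with calls of total cost at most $C$. Then $C\ge2^{km}/2$. If the algorithm is randomized and errs with probability at most $1/3$, then $C\ge2^{km}/6$.
\end{thm}

\begin{proof}
Consider a model $y$ of $s_m$ with $\ell_{m-1}(y)\le u_{m-1}(\tau_c)$ and $\ell_m(y)>\tau_c$. By Lemma~\ref{l:near}, the sum in~\eqref{e:cut} is at most $6N\cdot64^N\eta<2^{-N}$. So $B^c$ is a post-solution for $G^c_{m,k}$, and this program has $\mu_0<1$. In contrast, $G_{m,k}$ has $\mu_0>1$.

Next, a point $y\in Q$ violates~\eqref{e:cut} for at most two words $c$. Indeed, we have $y_{j-1}=\Lambda_{c_j}^{-1}(y_j+r_{j,c_j}(y))$, and the inverse branches have slope $\pm1/2$. The distance from $y_0$ to $\Lambda_{c_1}^{-1}\circ\dots\circ\Lambda_{c_N}^{-1}(y_N)\in I_c$ is thus at most $\sum_j2^{-j}r_{j,c_j}(y)$. If~\eqref{e:cut} fails, this distance is less than $2^{-N-1}$, and so $|y_0-\tau_c|<2^{-N}$. At most two midpoints are that close to $y_0$.

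Fix a deterministic solver for $G_{m,k}$. Any of its answers remains correct for $G^c_{m,k}$, unless it contains a model of $s_m$ that violates~\eqref{e:cut}. Let the solver for $G^c_{m,k}$ give the same answer whenever it is correct. For fixed random bits, the algorithm receives at most $C$ models on $G_{m,k}$. It therefore behaves identically on $G^c_{m,k}$ for all but at most $2C$ words $c$.

A deterministic algorithm must behave differently for every $c$, so $2C\ge2^N$. A randomized one must do so with probability at least $1/3$ for every $c$, so $2C\ge2^N/3$.
\end{proof}

On these programs, the algorithm of~\cite{GM12} is solver-based. An improvement takes $O(m)$ SMT queries. An evaluation takes $O(m)$ linear programs, each with $O(m)$ copies of statements whose paths are fixed. The total cost is $O(m^3(2^k+2)^m)$. For fixed $m$, this is within a constant factor of the bound in Theorem~\ref{t:box}.

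\section{Complexity in Terms of the Number of Paths}

In this section we allow arbitrary algorithms. We show that the best exponent of $K$ is exactly $M$, provided that exhaustive search for circuit satisfiability cannot be beaten by an exponential factor.

\subsection{A lower bound}

The Strong Exponential Time Hypothesis~\cite{IP01} states that there is no $\varepsilon>0$ such that, for every fixed clause width, satisfiability of formulas in conjunctive normal form with $\nu$ variables is decidable in time $O(2^{(1-\varepsilon)\nu})$. Our reduction works for general circuits, so it needs only a weaker assumption.

\begin{thm}\label{t:seth}
Fix $M\ge1$ and $0<\varepsilon<1$. Suppose that one can decide in time $K^{M-\varepsilon}\poly(n)$ whether a given bound of $\mu$ exceeds $1$, for programs with one program variable, the template $T=(1)$, and $M$ points other than $\start$. Then satisfiability of circuits with $\nu$ inputs and $q$ gates is decidable in time $2^{(1-\varepsilon/M)\nu}\poly(\nu+q)$. In particular, the Strong Exponential Time Hypothesis fails.
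\end{thm}

\begin{proof}
We may assume that the circuit consists of binary NAND gates. Let $m=M$ and $k=\lceil\nu/m\rceil$, and add unused inputs until there are $N=mk$. Take $\eta=2^{-10N-q}$.

Introduce a variable in $[0,1]$ for every input and every gate. Call the input variables $b_1,\dots,b_N$. Let $\Phi$ be the conjunction of these range constraints and the following:
\begin{enumerate}
\item $b_j\le2^Nr_{j,0}(y)$ and $1-b_j\le2^Nr_{j,1}(y)$, for $1\le j\le N$;
\item $w\ge1-w_1$, $w\ge1-w_2$ and $w\le2-w_1-w_2$, for each gate $w$ with arguments $w_1,w_2$;
\item the output variable equals $0$.
\end{enumerate}
The correct Boolean values satisfy (2). If $w_1$ and $w_2$ are within $\theta$ of Boolean values, then (2) forces $w$ to be within $2\theta$ of the NAND of these values. In $G_{m,k}$, replace $s_m$ by
\[
  s_m\wedge\bigl(y_N\le\tfrac14\;\vee\; y_N\ge\tfrac34\;\vee\;\Phi\bigr).
\]

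Suppose that the circuit is unsatisfiable, and let $t\in I_c$. If $t$ is outside the middle half of $I_c$, then $o(t)$ satisfies one of the first two disjuncts. Otherwise, by~\eqref{e:margin}, it satisfies $\Phi$ with $b=c$ and the correct gate values. So all orbits remain available, and $\mu_0>1$ as in Lemma~\ref{l:sem}.

Suppose that the circuit accepts $c$. We claim that $B^c$ is a post-solution, so that $\mu_0<1$. If it is not, the new statement has a model with $\ell_{m-1}(y)\le u_{m-1}(\tau_c)$ and $\ell_m(y)>\tau_c$. Lemma~\ref{l:near} gives $|y_N-1/2|<1/4$, so this model satisfies $\Phi$. The same lemma and (1) give $|b_j-c_j|\le6\cdot128^N\eta$ for all $j$. The output variable is then within $2^q\cdot6\cdot128^N\eta=6\cdot8^{-N}<1$ of the value $1$. This contradicts (3).

The program has size $\poly(\nu+q)$, and $K=3\cdot2^k+1=O(2^{\nu/M})$. The time bound follows.
\end{proof}

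\subsection{A single cut point}

The $m$ unknowns may also be $m$ template rows at one loop head. Take program variables $x_0,\dots,x_{m-1}$, initialized to $0$, and the identity template. Let the loop body be
\[
 \bigvee_{i=1}^m\Bigl(s_i[x_{i-1}/x,\;x'_{i\bmod m}/x']\;\wedge\bigwedge_{j\ne i\bmod m}x'_j=0\Bigr).
\]
It has $m2^k$ paths. Compared with $G_{m,k}$, each unknown has additional operands, whose values are at most $0$. Also, the operands of the loop body are $-\infty$ as long as some bound is $-\infty$.

All barriers are non-negative, so Lemma~\ref{l:barrier} still holds. Since $\mu\ge0$, we still have $\mu_0>1$. In the proof of Theorem~\ref{t:all}, the inequality $\rho_j\le h_j(\rho_{j-1})$ becomes $\rho_j\le\max(0,h_j(\rho_{j-1}))$, and the additional operands cannot exceed $u_i(\tau_c-\eta)\ge0$. The lower bounds of Theorems~\ref{t:all}, \ref{t:store}, \ref{t:box} and~\ref{t:seth} therefore hold for this form of the programs too.

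\subsection{An upper bound}

If each improvement is found by trying all paths, Theorem~\ref{t:known} gives the time bound $K^{M+1}\poly(n)$ for fixed $M$. We now remove the extra factor $K$.

A \emph{pattern} $\sigma$ assigns to each unknown $-\infty$, $\infty$, or one of its operands. Let $J$ be the set of unknowns that receive an operand. Let $C_\sigma$ be the set of vectors $d$ that are real on $J$, have the assigned infinite values elsewhere, and satisfy $d_j\le\sigma_j(d)$ for $j\in J$. By monotonicity, $C_\sigma$ is closed under component-wise maxima.

As inequalities are non-strict, $d_j\le\sigma_j(d)$ holds exactly when some model of the selected path witnesses it. So the real part of $C_\sigma$ is a projection of a polyhedron of polynomial size. By linear programming we can decide whether $C_\sigma$ has a greatest element, and find it. We call this element the \emph{candidate} of $\sigma$.

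\begin{lem}\label{l:cand}
The vector $\mu$ is the candidate of some pattern.
\end{lem}

\begin{proof}
If $\mu=-\infty$, this is clear. Otherwise, apply Theorem~\ref{t:known} to the last step of a run. It gives a pattern $\sigma'$ with $\sigma'(\mu)=\mu$, such that $C_{\sigma'}$ is non-empty and has component-wise supremum $\mu$. Let $Z$ be the set of unknowns that receive an operand in $\sigma'$ and have the value $\infty$ in $\mu$. Let $\sigma$ assign $\infty$ to these and agree with $\sigma'$ elsewhere. Then $\mu\in C_\sigma$.

Let $d\in C_\sigma$. Each of its defining inequalities is witnessed by one model. They thus remain true if the entries of $d$ on $Z$ are replaced by any sufficiently large reals. Since $C_{\sigma'}$ is closed under maxima, it contains a vector $e$ whose entries on $Z$ are that large. The vector that equals $e$ on $Z$ and $\max(d,e)$ elsewhere lies in $C_{\sigma'}$, by monotonicity. Hence $d\le\mu$.
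\end{proof}

\begin{thm}\label{t:upper}
For programs with non-strict inequalities, the abstract semantics can be computed in time $(K+2)^M\poly(n)$.
\end{thm}

\begin{proof}
We list all operands and compute all candidates. We then apply a test that accepts only post-solutions, and that accepts $\mu$. By Lemma~\ref{l:cand}, the component-wise minimum of the accepted candidates is $\mu$.

At most $2M(K+2)^{M-1}$ patterns contain an infinite value. We test their candidates directly, with $MK$ linear programs each.

For a pattern $\sigma$ without infinite values, an unknown $j$ and an operand $f$ of $j$, define
\[
 E(\sigma,j,f)=\{d_j\mid d\in\R^M,\;\; d_i\le\sigma_i(d)\text{ for all } i\ne j,\;\; d_j<f(d)\}.
\]
This is the projection onto a line of a linear system of polynomial size with one strict inequality. It is therefore an interval. Linear programming decides whether it is empty, finds its endpoints, and decides whether they belong to it. The interval does not depend on $\sigma_j$, so there are at most $MK^M$ intervals to compute.

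For each $j$ and each choice of $(\sigma_i)_{i\ne j}$, we sort and merge the intervals to obtain $E(\sigma,j)=\bigcup_fE(\sigma,j,f)$. We accept the candidate $\rho$ of $\sigma$ if $\rho_j\notin E(\sigma,j)$ for all $j$. This takes $M$ binary searches. Since $M$ and $\log K$ are polynomial in $n$, the time bound holds.

If $\rho$ is not a post-solution, then $\rho_j<f(\rho)$ for some $j$ and $f$. Taking $d=\rho$ shows that $\rho$ is rejected. Now let $\rho=\mu$, and suppose that some $d$ witnesses $\mu_j\in E(\sigma,j,f)$. Then $\max(d,\mu)\in C_\sigma$: the inequalities for $i\ne j$ hold for both vectors, and the one for $j$ holds because $d_j=\mu_j$. As $\mu$ is the greatest element of $C_\sigma$, we get $d\le\mu$. Hence $\mu_j<f(d)\le f(\mu)\le\mu_j$, a contradiction.
\end{proof}

Unlike the algorithm of~\cite{GM12}, this one may use exponential space.

\section{Complexity in Terms of the Size}\label{s:size}

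The program $G_{m,k}$ has more than $mk$ symbols. To reach the exponent $n^2$, we need to handle $mk$ bits with only $O(m+k)$ symbols. This is possible because different template rows may select different paths through the same formula.

\subsection{Sharing disjunctions between template rows}

Fix a continuous, piecewise linear map $H:\R^D\to\R^D$ with finitely many rational pieces. Assume that $H(\alpha v)=\alpha H(v)$ for $\alpha\ge0$. Let $L\ge1$ be a Lipschitz constant of $H$ for the maximum norm, and fix a rational $0<\lambda\le1/(2LD^2)$. Every vector in $\R^{D+1}$ can be written uniquely as
\[
 \langle t,v\rangle=(t+v_1,\;\dots,\;t+v_D,\;t-v_1-\dots-v_D),
\]
where $t$ is the mean of its entries. Define $g\langle t,v\rangle=\langle t,\lambda H(v)\rangle$. This map preserves means. It is also monotone, even if $H$ is not.

\begin{lem}\label{l:mono}
Let $x=\langle t-\xi,v\rangle$ and $d=\langle t,\bar v\rangle$, with $x\le d$. Then $\xi\ge0$, $\|v-\bar v\|_\infty\le D\xi$, and $g^j(x)\le g^j(d)-(\xi/2)\one$ for all $j\ge1$.
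\end{lem}

\begin{proof}
The entries of $d-x$ are non-negative and have mean $\xi$. So they lie in $[0,(D+1)\xi]$, which gives the first two claims. Every entry of $g(d)-g(x)$ is then at least $\xi-\lambda LD^2\xi\ge\xi/2$. The means of $g(x)$ and $g(d)$ again differ by $\xi$, and we conclude by induction.
\end{proof}

Let $v(t)=(t,v_2,\dots,v_D)$ with rational constants $v_j\in[0,1]$, and let $w(t)=\langle t,\lambda v(t)\rangle$. We define a program $P_{m,k}$ with one cut point and the identity template. Its variables are a scalar $z$ and vectors $x^1,\dots,x^m\in\R^{D+1}$. They are initialized to $z=0$ and $x^i=-\one$. With $x^0$ as an abbreviation for $w(z)$, the loop body is
\[
 z\le1\;\wedge\; z'=x^m_D\;\wedge\;\bigwedge_{j=1}^k y^j=g(y^{j-1})\;\wedge\;
 \bigwedge_{i=1}^m\Bigl(\bigl(y^0=x^{i-1}\wedge (x^i)'=y^k\bigr)\vee (x^i)'=-\one\Bigr).
\]
Each equation $y^j=g(y^{j-1})$ stands for a disjunction over the closed pieces of $H$. For fixed $H$, the size is $O(m+k)$ plus a term linear in the bit length of the constants $v_j$.

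Let $N=mk$, and let $\varphi(t)$ be the last coordinate of $H^N(v(t))$. For $t\in[0,1]$, consider the vector of bounds
\[
 U(t)=\bigl(t,\;g^k(w(t)),\;g^{2k}(w(t)),\;\dots,\;g^N(w(t))\bigr).
\]
It increases with $t$, because $w$ and $g$ are monotone. Its entries are at least $-1$, because $w(0)\ge-\one$ and $g(-\one)=-\one$. By homogeneity,
\begin{equation}\label{e:iter}
 g^j(w(t))=\langle t,\lambda^{j+1}H^j(v(t))\rangle .
\end{equation}
In particular, the bound on $x^m_D$ in $U(t)$ is $t+\lambda^{N+1}\varphi(t)$.

\begin{lem}\label{l:share}
The abstract semantics of $P_{m,k}$ satisfies $\mu_z\le1$ if and only if $\varphi(t)\le0$ for some $t\in[0,1]$.
\end{lem}

\begin{proof}
From a state below $U(t)$, the new value of $x^i$ is $-\one$ or $g^k(x^{i-1})$. Both respect $U(t)$. If $\varphi(t)\le0$, so does the new value of $z$. Then $U(t)$ is a post-solution, and $\mu_z\le t$.

Conversely, suppose that $t=\mu_z\le1$. The initial edge gives $t\ge0$, and shows that no bound is $-\infty$. Use the first alternative of the last conjunction for one index $i$ at a time. Induction on $i$ gives $\mu\ge U(t)$. The constraint $z'=x^m_D$ then gives $t\ge t+\lambda^{N+1}\varphi(t)$.
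\end{proof}

\subsection{An example with a quadratic exponent}

\begin{thm}\label{t:square}
For all $m\ge1$ and $k\ge2$, there is a program of size $O(m+k)$, with one cut point and the identity template, on which every run of max-strategy iteration has at least $2^{km}/12$ steps. For every improvement rule, the worst-case number of steps on inputs of size at most $n$ is therefore $2^{\Theta(n^2)}$.
\end{thm}

\begin{proof}
Take $D=2$, $H(v_1,v_2)=(\min(2v_1,2v_2-2v_1),\,v_2)$, $L=4$, $\lambda=1/64$ and $v(t)=(t,1)$. Branch $0$ of $H$ has the guard $2v_1\le v_2$, and branch $1$ has the guard $2v_1\ge v_2$. Each path of the loop body thus has a \emph{branch word} in $\{0,1\}^k$. We have $H^j(v(t))=(\Lambda^j(t),1)$. So $\varphi=1$, and $\mu_z>1$ by Lemma~\ref{l:share}.

In this proof, let $B^c$ be $U(\tau_c)$ with the three bounds on $x^m$ lowered by $\lambda^{N+1}$. These vectors increase with $\tau_c$, and $\mu\not\le B^c$. By~\eqref{e:iter}, their entries are still at least $-1$, and the bound on $x^m_2$ is $\tau_c$. Hence all operands for $z,x^1,\dots,x^{m-1}$ respect $B^c$. So do the operands for $x^m$ that assign $-\one$.

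We claim that the remaining operands for $x^m$ respect $B^c$ unless their branch word is $c^{(m)}$. A model that starts below $B^c$ has $y^0\le g^{N-k}(w(\tau_c))$. Let $\xi$ be the difference between the means of these two vectors. Suppose that the branch word differs from $c^{(m)}$ at position $l$, and let $j=N-k+l$. Then $y^{l-1}\le g^{j-1}(w(\tau_c))$, and the means still differ by $\xi$.

The vector $g^{j-1}(w(\tau_c))$ satisfies the guard of branch $c_j$. By~\eqref{e:margin} and~\eqref{e:iter}, it does so with margin
\[
 |2v_1-v_2|=\lambda^j\,|2\Lambda^{j-1}(\tau_c)-1|\;\ge\;(2\lambda)^j\,2^{-N-2}\;\ge\;\lambda^N/4 .
\]
The vector $y^{l-1}$ satisfies the opposite guard. By Lemma~\ref{l:mono}, the two values of $2v_1-v_2$ differ by at most $6\xi$. So $\xi\ge\lambda^N/24$, and the same lemma gives
\[
 y^k\;\le\; g^N(w(\tau_c))-(\lambda^N/48)\one\;\le\; g^N(w(\tau_c))-\lambda^{N+1}\one .
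\]
This proves the claim.

Given a run, let $W_a$ be the set of branch words that $\sigma^a$ selects for the three bounds on $x^m$. If $c^{(m)}\notin W_a$, then $B^c$ is a post-solution of $\sigma^a$. So Lemma~\ref{l:count} applies with $S=3$. Each step contributes at most $3$ to the sum in that lemma. There are thus at least $(2^k-3)2^{N-k}/3\ge2^N/12$ steps.

For the last assertion, take $m=k$ and use the upper bound after Theorem~\ref{t:known}.
\end{proof}

\subsection{A lower bound}

The class $\mathsf{NTIME}$ refers to multitape Turing machines.

\begin{thm}\label{t:ntime}
For every language in $\mathsf{NTIME}(n^2)$, there is a polynomial-time reduction with the following properties. It maps a word of length $n$ to a program of size $O(n)$, with one cut point and the identity template. The word is in the language if and only if $\mu_z\le1$.

Consequently, the abstract semantics cannot be computed in time $2^{o(n^2)}$, unless $\mathsf{NTIME}(n^2)\subseteq\mathsf{DTIME}(2^{o(n^2)})$.
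\end{thm}

\begin{proof}
Replace each tape by two stacks, and supply the nondeterministic choices on an additional first stack, which is never pushed onto. We obtain a deterministic machine whose stacks hold infinite words over $\{1,3\}$. Initially, the second stack holds an encoding of the input of length $O(n)$, followed by ones, and the later stacks hold only ones. Whatever the choices, the machine accepts or rejects in fewer than $N=k^2$ steps, for a suitable $k=O(n)$. We let accepting configurations repeat forever.

Encode a stack $a_1a_2\dots$ by $\sum_ja_j5^{-j}$, and the control states by distinct rationals in $[0,1]$. A stack with top symbol $a$ has its code in $[a/5,(a+1)/5]$, and pushing and popping are affine. One step is thus given by finitely many affine maps $F_i$ on pairwise disjoint compact boxes $X_i$. There is one box for each non-rejecting state and each tuple of top symbols.

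Make these maps and the inequalities of the boxes homogeneous, by multiplying their constant terms with a new variable $e$. Let $V_i(q,e)\ge0$ be the sum of the amounts by which $(q,e)$ violates the inequalities of $X_i$. Thus $V_i(q,1)=0$ exactly when $q\in X_i$. With component-wise minima, define
\[
 H(q,e,f)=\Bigl(\min_i\bigl(F_i(q,e)+R\,V_i(q,e)\one\bigr),\;\; e,\;\; f+\min_iV_i(q,e)\Bigr).
\]
The boxes are disjoint and compact. For a sufficiently large integer $R$, the first component therefore equals $F_i(q,1)$ whenever $e=1$ and $q\in X_i$. The map $H$ is continuous, piecewise linear and positively homogeneous. It depends only on the machine.

Let $v(t)=(q(t),1,0)$, where $q(t)$ is the initial configuration with $t$ in place of the code of the first stack. Its constants lie in $[0,1]$ and have $O(n)$ bits. We have $\varphi(t)\ge0$, with equality exactly when the iterates at times $0,\dots,N-1$ all lie in boxes.

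If the input has an accepting computation, equality holds at the code of its choices. Conversely, suppose that $\varphi(t)=0$ for some $t\in[0,1]$. The boxes visited determine a finite sequence of choices, and the other coordinates follow the computation with these choices. This computation does not reject within its time bound, so it accepts. By Lemma~\ref{l:share}, the program $P_{k,k}$ has the required properties.
\end{proof}

\section{Conclusion and further research directions}

The termination proof of max-strategy iteration allows the algorithm to meet every strategy. We have shown that there are loops on which it must evaluate every combination of paths, however its improvements are chosen. For a fixed number $M$ of unknown bounds, the worst case is $\Theta(K^M)$ steps. In terms of the size, it is $2^{\Theta(n^2)}$.

The first construction also bears on the suggestion in~\cite[\S9]{GM12} to simplify the analysis by adding cut points. Cutting a loop body with $N$ disjunctions into $m$ equal parts reduces the number of paths in each SMT query from $2^N$ to $2^{N/m}$. On $G_{m,k}$, at least $2^N$ improvement steps remain necessary.

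The bounds for arbitrary algorithms rest on the hypotheses stated in Theorems~\ref{t:seth} and~\ref{t:ntime}. All our examples rely on exponentially small increments, so they do not contradict fast convergence on ordinary programs. It would be useful to know which natural restrictions on statements exclude them. We also leave open whether the running time of Theorem~\ref{t:upper} can be achieved in polynomial space.

\begin{thebibliography}{99}

\bibitem{Ash20} K.~Ashutosh, S.~Consul, B.~Dedhia, P.~Khirwadkar, S.~Shah, and S.~Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. In \emph{CDC}, 2020.

\bibitem{BHH22} B.~Beach, R.~Hildebrand, and J.~Huchette. Compact mixed-integer programming formulations in quadratic optimization. \emph{J.~Global Optim.}, 84, 2022.

\bibitem{Fea10} J.~Fearnley. Exponential lower bounds for policy iteration. In \emph{ICALP}, 2010.

\bibitem{FISS20} Y.~M.~Y. Feldman, N.~Immerman, M.~Sagiv, and S.~Shoham. Complexity and information in invariant inference. In \emph{POPL}, 2020.

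\bibitem{Fri09} O.~Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In \emph{LICS}, 2009.

\bibitem{GHOT13} B.~G\"artner, C.~Helbling, Y.~Ota, and T.~Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

\bibitem{GM12} T.~M. Gawlitza and D.~Monniaux. Invariant generation through strategy iteration in succinctly represented control flow graphs. \emph{Logical Methods in Computer Science}, 8(3:29), 2012.

\bibitem{GS07} T.~Gawlitza and H.~Seidl. Precise relational invariants through strategy iteration. In \emph{CSL}, 2007.

\bibitem{GS11} T.~M. Gawlitza and H.~Seidl. Solving systems of rational equations through strategy iteration. \emph{ACM Trans. Program. Lang. Syst.}, 33(3), 2011.

\bibitem{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J.~Comput. Syst. Sci.}, 62(2), 2001.

\bibitem{KMW16} E.~G. Karpenkov, D.~Monniaux, and P.~Wendler. Program analysis with local policy iteration. In \emph{VMCAI}, 2016. arXiv:1509.03424.

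\bibitem{KM72} V.~Klee and G.~J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}. Academic Press, 1972.

\bibitem{KCG94} P.~Koiran, M.~Cosnard, and M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theor. Comput. Sci.}, 132, 1994.

\bibitem{MS14} D.~Monniaux and P.~Schrammel. Speeding up logico-numerical strategy iteration. In \emph{SAS}, 2014. arXiv:1403.2319.

\bibitem{MS26} D.~Monniaux and H.~Seidl. Max-policy iteration, revisited. arXiv:2606.10717, 2026.

\bibitem{PW10} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.

\bibitem{SSM05} S.~Sankaranarayanan, H.~B. Sipma, and Z.~Manna. Scalable analysis of linear systems using mathematical programming. In \emph{VMCAI}, 2005.

\bibitem{SS95} H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{J.~Comput. Syst. Sci.}, 50(1), 1995.

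\bibitem{Sma76} S.~Smale. On the differential equations of species in competition. \emph{J.~Math. Biol.}, 3, 1976.

\bibitem{Yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.

\end{thebibliography}

\end{document}
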